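\documentclass[10pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\disc}{disc}
\allowdisplaybreaks

\title[The inverse of the discrepancy of VC classes]{The inverse of the discrepancy of Vapnik--Chervonenkis classes, uniformly in all parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to absolute constant factors, how many points are needed in the worst case to approximate a probability measure on a Vapnik--Chervonenkis class of index $d\ge2$. For absolute error $\ve$ the answer is $d\,\ve^{-2d/(d+1)}$. For error $\ve\max\{p,\p(C)\}$ on every set $C$ it is
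$d\,\ve^{-2}p^{-1}\log\big(1+(\ve^2p^{1-d})^{1/(d+1)}\big)$.
The upper bounds use equal weights and extend to classes of functions, while the lower bounds allow arbitrary real weights. The main tool is a volume bound for polytopes whose facet normals satisfy a fourth moment condition.
\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{sec:int}

Let $(\mathbb X,\mathcal X,\p)$ be a probability space, and write $\p(f)=\int f\,d\p$. A \emph{quadrature rule} with $n$ nodes is a functional
$$
\Q(f)=\sum_{i=1}^n w_if(x_i),\qquad x_i\in\mathbb X,\quad w_i\in\R,
$$
where the nodes need not be distinct. For a set $C$ we put $\Q(C)=\Q(\one_C)$. The \emph{index} (or VC dimension) of a class $\mathcal C$ of sets is the largest size of a finite set all of whose subsets are cut out by members of $\mathcal C$. A class $\mathcal F$ of functions is a \emph{VC subgraph class} of index $d$ if the sets $\{(x,t):t\le f(x)\}$, $f\in\mathcal F$, form a class of index $d$. All classes in this paper are countable and have measurable members. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide \emph{absolute} constants only; in particular they never hide a dependence on $d$.

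How small can the error $|\Q(f)-\p(f)|$ be made, uniformly over such a class? Suppose that $|f|\le1$ and $\p(f^2)\le p\le1$ for all $f\in\mathcal F$. Independent random nodes with equal weights give an error
\begin{equation}\label{mc}
\lesssim\sqrt{\frac{dp\log(2/p)}{n}},\qquad\text{provided that } d\log(2/p)\le pn.
\end{equation}
This rests on work of Talagrand~\cite{tala} and Haussler~\cite{hauss}; see also~\cite{lls}. Aistleitner~\cite{aist} proved a version of~\eqref{mc} with numerical constants, in order to obtain existence results for high-dimensional integration. For fixed $d$, however, random nodes are not optimal. Matou\v sek~\cite{mat95}, improving on Matou\v sek, Welzl and Wernisch~\cite{mww}, showed that for classes of sets one can achieve
\begin{equation}\label{mat}
c(d)\,n^{-1/2-1/(2d)},
\end{equation}
and Alexander's lower bound for half-spaces~\cite{alex} shows that this exponent is sharp. Bounds which take the size of the sets into account were obtained for half-spaces by Har-Peled and Sharir~\cite{hs}, and for classes with few small sets in~\cite{deg,ezra}. A survey is~\cite{mv}.

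These results leave open what happens when $d$, $p$ and $n$ vary together, which is the situation of interest in information-based complexity. To our knowledge even the order of growth of the best constant $c(d)$ in~\eqref{mat} was not known. We show that the answer, for all values of the parameters, is obtained by replacing the logarithm in~\eqref{mc} by
\begin{equation}\label{L}
L=L(n)=\log\Big(1+\frac1{p\,n^{1/d}}\Big).
\end{equation}

\begin{theorem}\label{th1}
Let $d\ge2$, $n\ge1$ and $0<p\le1$, and assume that $dL\le pn$. Let $\mathcal F$ be a VC subgraph class of index at most $d$, with $|f|\le1$ for all $f\in\mathcal F$. Then there are $x_1,\dots,x_n\in\mathbb X$ such that
$$
\left|\frac1n\sum_{i=1}^nf(x_i)-\p(f)\right|\lesssim\sqrt{\frac{dL\max\{p,\p(f^2)\}}{n}}\qquad\text{for all }f\in\mathcal F.
$$
\end{theorem}

Our main result is the matching lower bound. It holds for classes of sets and for arbitrary weights.

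\begin{theorem}\label{th2}
Let $d\ge2$, $n\ge1$ and $0<p\le1$. There are a finite probability space and a class $\mathcal C$ of index at most $d$, with $\p(C)\le p$ for all $C\in\mathcal C$, such that every quadrature rule $\Q$ with at most $n$ nodes satisfies
$$
\max_{C\in\mathcal C}|\Q(C)-\p(C)|\gtrsim\min\left\{p,\ \sqrt{\frac{dpL}{n}}\right\}.
$$
\end{theorem}

The rule $\Q=0$ has error at most $p$ on such a class. Hence, by Theorem~\ref{th1}, the bound in Theorem~\ref{th2} is of the correct order for all $n$, $d$ and $p$.

There is a similar statement for combinatorial discrepancy. Let $\disc(m,d)$ be the maximum of
$\min_{\chi\in\{-1,1\}^m}\max_{C\in\mathcal C}|\sum_{i\in C}\chi_i|$
over all classes $\mathcal C$ of subsets of $\{1,\dots,m\}$ of index at most $d$.

\begin{corollary}\label{co1}
For all $m\ge d\ge2$ we have $\disc(m,d)\asymp\sqrt d\;m^{1/2-1/(2d)}$.
\end{corollary}

Theorem~\ref{th1} is proved by known methods. For $p=1$ the proof is Matou\v sek's, with the dependence on $d$ kept under control. For small $p$ we begin with a partial colouring which leaves very few points uncoloured.

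The difficulty in Theorem~\ref{th2} is the factor $\sqrt{dL}$. It comes from a few exceptional test sets, and is not visible in the mean square error. The usual way to produce such a factor is to choose the test sets independently at random, but then one loses exact control of the index. We cannot afford this: replacing $d$ by $d-1$ changes $n^{-1/(2d)}$ by an unbounded factor unless $d^2\gtrsim\log n$. In the main range of parameters we therefore use hyperplanes over a finite field, and let convexity do the work of independence. This is the purpose of Proposition~\ref{propvol} below, which appears to be new.

\section{Applications to information-based complexity: the inverse of the discrepancy}\label{sec:ibc}

The inverse of a discrepancy is the least number of points for which that discrepancy can be made at most $\ve$. For the star-discrepancy in dimension $d$ it is $\lesssim d\ve^{-2}$, by a theorem of Heinrich, Novak, Wasilkowski and Wo\'zniakowski~\cite{hnww}. See~\cite{suzuki} for a recent value of the constant, and~\cite{dick} for the optimality of the exponent $2$ in bounds which are polynomial in $d$. For arbitrary measures and arbitrary classes of index $d$, Theorem~3 of~\cite{aist} gives the bound $2576\,d(1+\ve)\ve^{-2}$. We now determine the true order in this general setting, and we do so for relative errors as well.

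Following~\cite{hs}, we call $\Q$ a \emph{relative $(p,\ve)$-approximation} for $\mathcal C$ if
$$
|\Q(C)-\p(C)|\le\ve\max\{p,\p(C)\}\qquad\text{for all }C\in\mathcal C.
$$
For $p=1$ this says that the discrepancy is at most $\ve$. Let $N(\ve,p,d)$ be the least $n$ such that every class of index at most $d$, on every probability space, has a relative $(p,\ve)$-approximation which is an average over at most $n$ points.

\begin{theorem}\label{th3}
There is an absolute constant $\ve_0>0$ such that for all $d\ge2$, $0<\ve\le\ve_0$ and $0<p\le1$
\begin{equation}\label{N}
N(\ve,p,d)\asymp\frac{d}{\ve^2p}\,\log\left(1+\Big(\frac{\ve^2}{p^{\,d-1}}\Big)^{1/(d+1)}\right).
\end{equation}
In particular, $N(\ve,1,d)\asymp d\,\ve^{-2d/(d+1)}$. The upper bound remains true for VC subgraph classes of $[0,1]$-valued functions, and the lower bound remains true if arbitrary real weights are allowed.
\end{theorem}

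\emph{Remark 1:} The Monte Carlo bound $d\ve^{-2}$ is thus of the right order precisely when $d\gtrsim\log(1/\ve)$. For $\ve=\ve_0$ formula~\eqref{N} gives $dp^{-1}\log(2/p)$, the familiar size of $p$-nets (see~\cite{kpw}). Even for fixed $d$, the formula is not just the better of the two bounds coming from~\eqref{mc} and~\eqref{mat}. If $\ve^2=p^{d-1}\log^{d+1}(1/p)$ and $p\to0$, both of these give the order $\ve^{-2}p^{-1}\log(1/p)$, whereas the truth is $\ve^{-2}p^{-1}\log\log(1/p)$.\\

\emph{Remark 2:} A quadrature rule has the same worst-case error on $\mathcal C$ as on the absolutely convex hull of $\{\one_C:C\in\mathcal C\}$. This hull plays the role of the unit ball in the Koksma--Hlawka inequality. By the theorems of Smolyak and Bakhvalov (see~\cite{nw}), non-adaptive linear algorithms are optimal on convex symmetric classes. So for this hull our lower bounds apply to all deterministic algorithms based on function values.\\

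\emph{Remark 3:} Unlike those in~\cite{aist}, our constants have not been evaluated numerically.\\

In what follows, $|\cdot|$ is the Euclidean norm, $\|A\|$ is the operator norm of a linear map $A$, and $\vol$ is Lebesgue measure in the subspace under consideration.

\section{A volume inequality for polytopes}\label{sec:vol}

Let $W$ be a Euclidean space of dimension $m$, let $\mathcal H$ be a finite family of unit vectors in $W$ (repetitions are allowed), and put
$$
B=\{z\in W:\ |\langle z,h\rangle|\le1\text{ for all }h\in\mathcal H\}.
$$
Carl and Pajor~\cite{cp} and Gluskin~\cite{glus} proved that $\vol(B)^{1/m}\gtrsim\log(2+\#\mathcal H/m)^{-1/2}$. Independent random vectors show that this is sharp. We need a reverse inequality without independence. We write $\Av_h$ for the average over $h\in\mathcal H$.

\begin{proposition}\label{propvol}
Let $1/m\le\eta\le1$. Assume that every linear map $A:W\to W$ satisfies
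\begin{equation}\label{cond}
\Av_h\langle Ah,h\rangle=\frac{\tr A}{m}\qquad\text{and}\qquad
\Av_h\Big(\langle Ah,h\rangle-\frac{\tr A}{m}\Big)^2\le\eta\|A\|^2.
\end{equation}
Then $\vol(B)^{1/m}\lesssim\log(2/\eta)^{-1/2}$.
\end{proposition}

The idea is that, for a random point $Z$ of $B$, most of the marginals $\langle Z,h\rangle$ behave like Gaussian variables far into their tails. They are bounded by $1$, so their variances must be small. The second condition in~\eqref{cond} is a relative of the second order correlation condition of Bobkov, Chistyakov and G\"otze~\cite{bcg}. The use of the identity~\eqref{cov} for normal approximation is taken from Stein's method; see Chatterjee~\cite{chat}.

We use two known facts. Let $G$ be a standard Gaussian vector in $W$. First, by Caffarelli's contraction theorem~\cite{caff}, the law of $G$ conditioned to lie in a convex body $B$ is the law of $T(G)$ for some $1$-Lipschitz map $T:W\to B$. Second, let $G'=UG+\sqrt{1-U^2}\,\widetilde G$, where $\widetilde G$ is a copy of $G$, the variable $U$ is uniform on $[0,1]$, and $G,\widetilde G,U$ are independent. Then for Lipschitz functions $f,g$ we have
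\begin{equation}\label{cov}
\Cov\big(f(G),g(G)\big)=\E\langle\nabla f(G),\nabla g(G')\rangle;
\end{equation}
see~\cite{bgh}. In particular, the standard deviation of $f(G)$ is at most the Lipschitz constant of $f$.

\begin{proof}[Proof of Proposition~\ref{propvol}]
The first condition in~\eqref{cond} gives
\begin{equation}\label{iso}
\Av_h\langle z,h\rangle^2=|z|^2/m,\qquad z\in W,
\end{equation}
so $B$ is contained in the ball of radius $\sqrt m$. Let $Z=T(G)$ be as above, and put
$$
Y_h=\langle Z,h\rangle,\qquad \sigma_h^2=\E Y_h^2,\qquad A=DT(G')\,DT(G)^{*},\qquad \tau=\frac{\tr A}{m}.
$$
The random map $A$ is defined almost surely and does not depend on $h$. We have $\|A\|\le1$, $|\tau|\le1$ and $|Y_h|\le1$, and $\E Y_h=0$ by symmetry. For $s>0$, two applications of~\eqref{cov} give
$$
\sigma_h^2=\E\langle Ah,h\rangle,\qquad
\E\big(Y_he^{sY_h}\big)=s\,\E\big(e^{sY_h}\langle Ah,h\rangle\big).
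$$
Therefore
$$
\E e^{sY_h}\ \ge\ \E\big(Y_he^{sY_h}\big)=s\sigma_h^2\,\E e^{sY_h}+s\Cov\big(e^{sY_h},\langle Ah,h\rangle\big).
$$
Since $\E e^{sY_h}\ge1$, it follows that
\begin{equation}\label{sig}
\sigma_h^2\le\frac1s+\big|\Cov\big(e^{sY_h},\langle Ah,h\rangle-\tau\big)\big|+\big|\Cov\big(e^{sY_h},\tau\big)\big|.
\end{equation}

We average over $h$. By the Cauchy--Schwarz inequality and~\eqref{cond}, the first covariance contributes at most
$$
e^s\Big(\E\Av_h\big(\langle Ah,h\rangle-\tau\big)^2\Big)^{1/2}\le e^s\sqrt\eta.
$$
Let $\xi_h$ be the sign of the second covariance, and put $F(z)=\Av_h\xi_he^{s\langle z,h\rangle}$. For $z\in B$ and any unit vector $v$, equation~\eqref{iso} shows that
$$
|\langle\nabla F(z),v\rangle|\le se^s\Av_h|\langle v,h\rangle|\le se^s/\sqrt m.
$$
As $B$ is convex, $F\circ T$ is Lipschitz with this constant. Hence
$$
\Av_h\big|\Cov\big(e^{sY_h},\tau\big)\big|=\Cov\big(F(Z),\tau\big)\le se^s/\sqrt m\le se^s\sqrt\eta.
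$$
Now choose $s=1+\frac14\log(1/\eta)$. Then~\eqref{iso} and~\eqref{sig} give
$$
\frac{\E|Z|^2}{m}=\Av_h\sigma_h^2\le\frac1s+(1+s)e^{2-s}\lesssim\frac1s.
$$
So with probability at least $1/2$ the point $Z$ lies in a ball $B'$ of radius $O(\sqrt{m/s})$, and such a ball has $\vol(B')^{1/m}\lesssim s^{-1/2}$. The Gaussian density varies on $B$ by a factor of at most $e^{m/2}$, so the density of $Z$ is at most $e^{m/2}/\vol(B)$. Thus $\vol(B)\le2e^{m/2}\vol(B')$, which proves the proposition.
\end{proof}

\section{Classes which are hard to approximate}\label{sec:hard}

For a function $u$ on a finite set we write $u(C)=\sum_{x\in C}u(x)$. A \emph{$(D,k,q,t)$-example} consists of a set $X$ of $kq$ points, a function $u:X\to[0,2]$ with $u(X)=kq$, and a class $\mathcal C$ of subsets of $X$, such that
\begin{itemize}
\item $\mathcal C$ has index at most $D$ and contains the empty set, and its members have at most $k$ points;
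\item for every $w:X\to\R$ supported on at most $kq/4$ points, some $C\in\mathcal C$ has $|u(C)-w(C)|\ge t$.
\end{itemize}

\begin{lemma}\label{lemhyp}
Let $q$ be a prime, let $D\ge2$ and $k$ be integers with $q^{D/13}\le k\le q^{D-1}$, and put $K=q^{D-1}/k$. Then there is a $(D,k,q,t)$-example with $t\gtrsim\sqrt{k\log(2K)}$.
\end{lemma}

\begin{proof}
\emph{The class.} Let $S\subset\F_q^{D-1}$ be a set of $k$ points, to be chosen below. Put $X=S\times\F_q$ and $M=kq$. The class $\mathcal C$ consists of the empty set and the sets
$$
H_\theta=\{(x,y)\in X:\ y=a\cdot x+b\},\qquad\theta=(a,b)\in\F_q^{D-1}\times\F_q.
$$
Each $H_\theta$ has $k$ points, and there are $q^D=KM$ parameters $\theta$. Consider any $D+1$ points of $X$. If they are affinely independent, no $H_\theta$ contains all of them. Otherwise one of them lies in every hyperplane which contains the others. So the index is at most $D$.

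Let $W\subset\R^X$ be the space of functions whose sum over each fibre $\{x\}\times\F_q$ is zero, and let $\Pi$ be the orthogonal projection onto $W$. Then $m=\dim W=k(q-1)\ge M/2$. We have $\Pi\one_{H_\theta}=\one_{H_\theta}-1/q$, and this vector has length $\sqrt{m/q}$. Let $h_\theta$ be its normalization, and let $B\subset W$ be the polytope defined by the family $(h_\theta)$.

\emph{The volume of $B$.} Put $\psi(y)=e^{2\pi iy/q}$ and
$$
\Gamma=\{\lambda(x,1):\ x\in S,\ \lambda\in\F_q\setminus\{0\}\}\subset\F_q^D.
$$
To $\gamma=\lambda(x,1)$ we attach the function which equals $\psi(-\lambda y)/\sqrt q$ on the fibre over $x$ and vanishes elsewhere. These $m$ functions form an orthonormal basis of the complexification of $W$. In this basis $h_\theta$ has the coordinates $\psi(\theta\cdot\gamma)/\sqrt m$. If $A$ has the matrix $(A_{\gamma\gamma'})$, then
$$
\langle Ah_\theta,h_\theta\rangle=\frac1m\sum_{\gamma,\gamma'\in\Gamma}A_{\gamma\gamma'}\,\psi\big(\theta\cdot(\gamma'-\gamma)\big).
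$$
The mean of this expression over $\theta$ is $\tr A/m$. Let $\rho$ be the largest number of representations of a vector $\delta\ne0$ in the form $\gamma'-\gamma$. By Parseval's identity and the Cauchy--Schwarz inequality, the variance over $\theta$ is
\begin{equation}\label{var}
\frac1{m^2}\sum_{\delta\ne0}\Big|\sum_{\gamma'-\gamma=\delta}A_{\gamma\gamma'}\Big|^2
\le\frac{\rho}{m^2}\sum_{\gamma,\gamma'}|A_{\gamma\gamma'}|^2\le\frac\rho m\|A\|^2.
\end{equation}

To make $\rho$ small, let $S$ be a uniformly random set of $k$ points. Fix $\delta\neq0$ and consider the equation $\delta=\lambda'(x',1)-\lambda(x,1)$ with $\lambda,\lambda'\ne0$. It has at most $q$ solutions with $x=x'$. If $x\ne x'$, then $\lambda$ and $\lambda'$ are determined by $(x,x')$. Moreover, $(x,\lambda)$ and $(x',\lambda')$ determine each other. So the pairs $x\ne x'$ which admit a solution form a directed graph on $\F_q^{D-1}$ whose in-degrees and out-degrees are at most $q$. The number of its edges inside $S$ has mean at most $q^DK^{-2}=kq/K$, and it changes by at most $2q$ when one element of $S$ is exchanged. Expose the elements of $S$ one at a time. By Azuma's inequality, this number exceeds its mean by more than $3q\sqrt{k\log(q^D)}$ with probability at most $q^{-9D/8}$. A union bound over $\delta$ yields a set $S$ for which
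$$
\rho\le q+kq/K+3q\sqrt{13k\log k}.
$$
Put $\eta=\min\{1,\max\{\rho,1\}/m\}$. Then~\eqref{cond} holds, by~\eqref{var} and the trivial bound $\|A\|^2$ for the variance. Since $K\le k^{13}$, we have $\eta\lesssim K^{-1}+k^{-1/3}\lesssim K^{-1/39}$, and hence $\log(2/\eta)\gtrsim\log(2K)$. With $\alpha=\sqrt{2\log(2K)}$, Proposition~\ref{propvol} gives
\begin{equation}\label{volB}
\vol(\alpha B)\le e^{O(M)}.
\end{equation}

\emph{The measure.} We now use a covering argument of the kind employed in~\cite{ban,lsv}, adapted to arbitrary weights. Let $E\subset W$ be a subspace of dimension at most $m/2$. By \v Sid\'ak's inequality~\cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their Gaussian measures. Since the standard Gaussian density is at most $1$, we get
$$
\vol(\alpha B\cap E)\ge\big(1-e^{-\alpha^2/2}\big)^{KM}=\Big(1-\frac1{2K}\Big)^{KM}\ge2^{-M}.
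$$
Let $P$ be the orthogonal projection of $W$ onto the orthogonal complement of $E$. The inequality of Rogers and Shephard~\cite{rs} states that
$$
\vol(\alpha B\cap E)\,\vol(P(\alpha B))\le\binom m{\dim E}\vol(\alpha B).
$$
Together with~\eqref{volB} this shows that $\vol(P(\alpha B))\le e^{O(M)}$.

Let $\Omega=W\cap[-1,1]^X$. Central sections of a unit cube have volume at least $1$ (Vaaler~\cite{vaaler}), so $\vol(\Omega)\ge1$. A section of $\Omega$ by a translate of $E$ lies in a ball of radius $\sqrt M$ and dimension at most $M$, and so has volume at most $e^{O(M)}$. By Fubini's theorem, for $0<\beta\le1$,
$$
\vol\big(\Omega\cap(E+\beta\alpha B)\big)\le\beta^{m-\dim E}e^{O(M)}\le\beta^{M/4}e^{O(M)}.
$$
We apply this to the subspaces $E=\Pi(\R^J)$ with $J\subset X$ and $\#J\le M/4$, of which there are at most $2^M$. If $\beta$ is a sufficiently small absolute constant, then some $z\in\Omega$ lies in none of the sets $E+\beta\alpha B$. Put $u=1+z$. Then $0\le u\le2$, $u(X)=M$ and $\Pi u=z$.

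If $w$ is supported on at most $M/4$ points, then $\Pi(u-w)\notin\beta\alpha B$. This means that for some $\theta=(a,b)$
$$
|\langle u-w,\one_{H_\theta}-1/q\rangle|>\beta\alpha\sqrt{m/q}\ge\beta\alpha\sqrt{k/2}.
$$
The constant function $1/q$ is the average of the indicator functions of the sets $H_{(a,b')}$, $b'\in\F_q$. So one of these sets satisfies $|u(H)-w(H)|\ge\frac12\beta\alpha\sqrt{k/2}$.
\end{proof}

When the sets are very small, a direct argument suffices. It uses random subsets of lines, as in Matou\v sek~\cite{mat97}.

\begin{lemma}\label{lemlines}
Let $q$ be a sufficiently large prime and let $1\le k\le\sqrt q$. Then there is a $(2,k,q,t)$-example with $t\gtrsim\sqrt{k\min\{k,\log q\}}$.
\end{lemma}

\begin{proof}
Let $X=S\times\F_q$, where $S\subset\F_q$ has $k$ elements, and let $u=1$. Each of the $q^2$ non-vertical lines $\ell$ meets $X$ in $k$ points. Let the sets $C_\ell\subset\ell\cap X$ be uniformly random and independent. The class $\mathcal C$ consists of these sets, the singletons and the empty set. Any two points lie in at most one member of $\mathcal C$, so the index is at most $2$.

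Put $s=\frac14\sqrt{k\min\{k,c\log q\}}$, where $c>0$ is a small absolute constant. For large $q$ we have $1/4\le s\le k/4$. Fix a function $z:X\to\R$ which equals $1$ on at least three quarters of $X$. Every point lies on $q$ of our lines, so at least half of the lines contain $k'\ge k/2$ points at which $z=1$. For such a line, $z(C_\ell)$ is the sum of a binomial variable $Y$ with parameters $(k',1/2)$ and an independent variable. By the symmetry of $Y$ and the standard lower bound for binomial tails,
$$
\Pr\big(|z(C_\ell)|\ge s\big)\ge\Pr\big(Y-k'/2\ge s\big)\ge e^{-O(1+s^2/k)}\ge q^{-1/4},
$$
if $c$ is small and $q$ is large. Hence the probability that $|z(C_\ell)|<s$ for all $\ell$ is at most $\exp(-q^{7/4}/2)$.

There are only $\exp(O(q^{3/2}\log q))$ functions on $X$ with values in $[-k,k]\cap\frac1{8k}\mathbb Z$. So the sets $C_\ell$ can be chosen such that $\max_\ell|z(C_\ell)|\ge s$ for each of these functions which equals $1$ on at least three quarters of $X$. Now let $w$ be supported on at most $kq/4$ points, and put $z=1-w$. If $|z(x)|>k$ for some $x$, we take $C=\{x\}$. Otherwise we round $z$ to the above grid. This changes each $z(C_\ell)$ by at most $1/16$, so $|z(C_\ell)|\ge s/2$ for some $\ell$.
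\end{proof}

\begin{lemma}\label{lemsum}
Suppose that a $(D,k,q,t)$-example exists, and let $j\ge1$. Then there are a finite probability space and a class of index at most $jD$, whose members have measure at most $2/q$, on which every quadrature rule with at most $jkq/8$ nodes has error at least $t/(4kq)$.
\end{lemma}

\begin{proof}
Take $j$ disjoint copies of the example, the measure $u/(jkq)$, and all unions of one member from each copy. The bounds for the index and for the measures are clear. At least $j/2$ copies contain at most $kq/4$ nodes. Each of these has a member with error at least $t/(jkq)$ in absolute value, and in at least $j/4$ copies these errors have the same sign. Take the union of the corresponding members, using the empty set in all other copies.
\end{proof}

\section{Colourings of small discrepancy}\label{sec:col}

For $t\in\R^m$ and a non-empty set $I\subset\{1,\dots,m\}$ put $\|t\|_I^2=(\#I)^{-1}\sum_{i\in I}t_i^2$. We omit $I$ when it is the full index set. We call $T\subset[-1,1]^m$ \emph{regular} if, for all $I$ and all $0<\delta\le1$, every subset of $T$ whose points are at mutual $\|\cdot\|_I$-distance more than $\delta$ has at most $(400/\delta^2)^d$ elements. Regularity is preserved under restriction to a subset of the coordinates.

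The next lemma is the entropy method of Beck and Spencer (see~\cite{mat95,spencer}). We include the proof, since we need to know that few points remain uncoloured when the entropy is small.

\begin{lemma}\label{lement}
Let $(v_j)$ be a countable family in $\R^m$ with $|v_j|\le a_j$, and let $a_j,\lambda_j>0$. Put $g(\lambda)=\log(2/\lambda)$ for $\lambda\le1$ and $g(\lambda)=e^{-\lambda^2/4}$ for $\lambda>1$. Then there is $\chi\in\{-1,0,1\}^m$ such that $|\langle\chi,v_j\rangle|\le\lambda_ja_j$ for all $j$, and such that the number of zeros of $\chi$ is $\lesssim\big(m\sum_jg(\lambda_j)\big)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}^m$, and let $Y_j$ be the integer nearest to $\langle\xi,v_j\rangle/(2\lambda_ja_j)$. The entropy of $Y_j$ is $\lesssim g(\lambda_j)$. For $\lambda_j\le1$ this follows from $\E|Y_j|\le1/\lambda_j$. For $\lambda_j>1$ it follows from Hoeffding's bound $\Pr(Y_j=i)\le\exp(-(2|i|-1)^2\lambda_j^2/2)$ for $i\neq0$, together with $x\log(1/x)\le\min\{\sqrt x,1-x\}$. Hence all the $Y_j$ are constant on some set $\mathcal A\subset\{-1,1\}^m$ of probability at least $e^{-H}$, where $H\lesssim\sum_jg(\lambda_j)$.

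By the bounded differences inequality, the mean Hamming distance from $\xi$ to $\mathcal A$ is at most $\sqrt{mH/2}$. The same holds for $-\mathcal A$. So there are $\xi',\xi''\in\mathcal A$ which agree in at most $\sqrt{2mH}$ coordinates. Take $\chi=(\xi'-\xi'')/2$.
\end{proof}

The chaining in the following lemma is that of~\cite{mat95}, in a size-sensitive form similar to those in~\cite{deg,ezra}.

\begin{lemma}\label{lempart}
Let $T\subset[-1,1]^m$ be regular, let $0<\eta\le1$, and put $\delta=(\eta m)^{-1/d}$. There is $\chi\in\{-1,0,1\}^m$ with $O(\sqrt\eta\,m)$ zeros such that
$$
|\langle\chi,t\rangle|\lesssim\sqrt{dmu\log(1+\delta/u)}\qquad\text{whenever } t\in T,\ 0<u\le1 \text{ and } \|t\|^2\le u.
$$
\end{lemma}

\begin{proof}
There are only finitely many vectors $\chi$, so we may assume that $T$ is finite. For $k\ge0$ let $T_k$ be a maximal $2^{-k}$-separated subset of $T$; then $T_k=T$ for large $k$. For $k\ge1$ give each $s\in T_k$ a parent $s'\in T_{k-1}$ with $\|s-s'\|\le2^{-k+1}$. Let $V_k$ consist of these differences $s-s'$ (if $k\ge1$) and of those $s\in T_k$ for which $\|s\|\le3\cdot2^{-k}$. Then $\#V_k\le2(400\cdot4^k)^d$, and $|v|\le a_k:=3\cdot2^{-k}\sqrt m$ for $v\in V_k$. If $\|t\|\le2^{-l}$ with $l\ge0$, the ancestor of $t$ in $T_l$ belongs to $V_l$. So $t$ is a sum containing at most one vector from each $V_k$, $k\ge l$.

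Define $k_0\in\R$ by $(400\cdot4^{k_0})^d=\eta m$, so that $4^{-k_0}=400\,\delta$. We apply Lemma~\ref{lement}, giving the vectors of $V_k$ the parameter
$$
\lambda_k=\begin{cases}4^{k-k_0}&\text{if }k\le k_0,\\[1mm] 4\sqrt{d(k-k_0+1)}&\text{if }k>k_0.\end{cases}
$$
Then $\sum_k\#V_k\,g(\lambda_k)\le2\eta m\sum_k4^{d(k-k_0)}g(\lambda_k)\lesssim\eta m$, which gives the bound for the number of zeros. Choose $l\ge0$ with $4^{-l-1}<u\le4^{-l}$. Then
$$
|\langle\chi,t\rangle|\le\sum_{k\ge l}\lambda_ka_k\lesssim
\begin{cases}\sqrt{dm}\;2^{-k_0}&\text{if }l\le k_0,\\[1mm] \sqrt{dm(l-k_0+1)}\;2^{-l}&\text{if }l>k_0.\end{cases}
$$
In the first case $u\ge\delta$, and so $u\log(1+\delta/u)\asymp\delta\asymp4^{-k_0}$. In the second case $\delta/u\asymp4^{l-k_0}>1$, and so $\log(1+\delta/u)\asymp l-k_0+1$. This proves the lemma.
\end{proof}

\begin{proposition}\label{propcol}
Let $d\ge2$ and $0<p\le1$, and let $T\subset[-1,1]^m$ be regular. There is $\chi\in\{-1,1\}^m$ such that, with $L(m)$ as in~\eqref{L},
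$$
|\langle\chi,t\rangle|\lesssim\sqrt{dm\,L(m)\max\{p,\|t\|^2\}}\qquad\text{for all }t\in T.
$$
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lempart} with a small absolute constant $\eta$ and $u=1$. It colours at least half of the coordinates, with error $\lesssim\sqrt{dm^{1-1/d}}$. Repeat this on the uncoloured coordinates. Since $1-1/d\ge1/2$, the error bounds decrease geometrically, and we obtain a full colouring with
\begin{equation}\label{full}
|\langle\chi,t\rangle|\lesssim\sqrt{d\,m^{1-1/d}},\qquad t\in T.
\end{equation}
Put $r=m^{-1/d}/p$. If $r\le1$, then $pL(m)\asymp m^{-1/d}$, and we are done.

If $r>1$, we start instead with Lemma~\ref{lempart} for $\eta=r^{-4}$ and $u=\max\{p,\|t\|^2\}$. Then $\delta/u\le r^{1+4/d}\le r^3$, so the error is $\lesssim\sqrt{dmuL(m)}$. The number $m'$ of uncoloured coordinates is $\lesssim mr^{-2}$, and therefore $(m')^{1-1/d}\lesssim m^{1-1/d}/r=pm$. By~\eqref{full} these coordinates can be coloured with error $\lesssim\sqrt{dpm}$. As $L(m)\ge\log2$, the proposition follows.
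\end{proof}

\section{Proof of Theorems~\ref{th1},~\ref{th2} and~\ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Haussler~\cite[Corollary 3]{hauss}, the $L^1$-packing numbers of a $[0,1]$-valued VC subgraph class of index at most $d$ are at most $e(d+1)(2e/\delta)^d$, for every probability measure and $0<\delta\le1$. Let $\mathcal G=\mathcal F\cup\{f^2:f\in\mathcal F\}$. For $f_1,f_2\in\mathcal F$ we have $|f_1-f_2|^2\le2|f_1-f_2|$ and $|f_1^2-f_2^2|\le2|f_1-f_2|$. Applying Haussler's bound to the functions $(1+f)/2$, we see that the $L^2$-packing numbers of $\mathcal G$ are at most
\begin{equation}\label{pack}
2e(d+1)(32e/\delta^2)^d\le(400/\delta^2)^d,\qquad0<\delta\le1.
\end{equation}
In particular $\mathcal G$ satisfies the uniform law of large numbers~\cite[Theorem 2.4.3]{vdv}. So for a large $J$ there is an average $\Q_{2^Jn}$ over $2^Jn$ points whose error on $\mathcal G$ is at most $\sqrt{dLp/n}$.

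We halve the number of points $J$ times. Suppose that $\Q_{2m}$ is the average over $y_1,\dots,y_{2m}$, where $m\ge n$. For $g\in\mathcal G$ let $t_g\in[-1,1]^m$ have the coordinates $(g(y_{2i-1})-g(y_{2i}))/2$. By~\eqref{pack} and the inequality $((a-b)/2)^2\le(a^2+b^2)/2$, these vectors form a regular set, and $\|t_g\|^2\le\Q_{2m}(g^2)$. Take $\chi$ from Proposition~\ref{propcol}. Keep $y_{2i-1}$ if $\chi_i=1$ and $y_{2i}$ otherwise, and let $\Q_m$ be the average over the points which are kept. Since $L(m)\le L$, for $f\in\mathcal F$ and $g\in\{f,f^2\}$ we get
$$
|\Q_m(g)-\Q_{2m}(g)|=\frac{|\langle\chi,t_g\rangle|}m\lesssim\sqrt{\frac{dL\max\{p,\Q_{2m}(f^2)\}}m}.
$$

Fix $f$, and let $U$ be the largest of the numbers $p$ and $\Q_m(f^2)$, $m=n,2n,\dots,2^Jn$. Summing a geometric series, we obtain for all these $m$
\begin{equation}\label{U}
|\Q_m(g)-\p(g)|\lesssim\sqrt{dLU/n},\qquad g\in\{f,f^2\}.
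\end{equation}
We use this first with $g=f^2$. As $dL/n\le p$, it gives $U\le\max\{p,\p(f^2)\}+O(\sqrt{pU})$, and hence $U\lesssim\max\{p,\p(f^2)\}$. Now~\eqref{U} with $g=f$ and $m=n$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $r=n^{-1/d}/p$, so that $L=\log(1+r)$. Let $R$ be a large absolute constant, and assume first that $r\ge R$. Choose a prime $q$ with $2/p\le q\le4/p$. Then $q\ge2r\ge2R$ and $L\le\log q$. Put
$$
k_1=\lceil8n/q\rceil,\qquad\kappa=k_1/d.
$$
We shall choose $D$ with $2\le D\le d$ and apply Lemma~\ref{lemsum} with
$$
j=\lfloor d/D\rfloor\ge\frac d{2D},\qquad k=\lceil k_1/j\rceil.
$$
The resulting class has index at most $d$, and its members have measure at most $p$. Since $n\le jkq/8$, every rule with at most $n$ nodes has error at least $t/(4kq)$.

\emph{Case 1: $\kappa\le q^{1/3}$.} Take $D=2$. Then $k\le4\kappa+1\le\sqrt q$, and also $k\lesssim\max\{1,pn/d\}$. By Lemma~\ref{lemlines},
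$$
\frac t{kq}\gtrsim p\min\Big\{1,\sqrt{\frac{\log q}k}\Big\}\gtrsim\min\Big\{p,\sqrt{\frac{dpL}n}\Big\}.
$$

\emph{Case 2: $\kappa>q^{1/3}$.} Now $k_1\le16n/q$ and $\kappa\le k\le2k_1/j$. Let $D_0=\lceil10\log\kappa/\log q\rceil$, so that $D_0\ge4$ and $\kappa^{10}\le q^{D_0}\le\kappa^{13}$. Take $D=\min\{d,D_0\}$. Then $q^D\le k^{13}$. We claim that $K=q^{D-1}/k$ satisfies $K\ge r^{D/2}$. If $D=d$, then $k=k_1$ and
$$
K\ge\frac{q^d}{16n}\ge\frac{(2r)^d}{16}\ge r^{d/2}.
$$
If $D=D_0$, then $k\le4D\kappa\le\kappa^2$, because $D\le13\log\kappa$ and $\kappa$ is large. Hence $K\ge q^D/\kappa^5\ge q^{D/2}\ge r^{D/2}$. This proves the claim. So Lemma~\ref{lemhyp} applies, and
$$
\frac t{kq}\gtrsim\frac1q\sqrt{\frac{D\log r}{k}}\gtrsim\sqrt{\frac{jD\log r}{qn}}\gtrsim\sqrt{\frac{dpL}n}.
$$

It remains to treat the case $r<R$. Here we apply what we have just proved with $p'=n^{-1/d}/R<p$ in place of $p$. Put $\varphi(n)=\sqrt d\,n^{-1/2-1/(2d)}$. We obtain an error $\gtrsim\min\{n^{-1/d},\varphi(n)\}$. If $n^{-1/d}<\varphi(n)$, then $n^{1-1/d}<d$, and so $n^{1/d}<d^{1/(d-1)}\le2$. In all cases the error is therefore $\gtrsim\min\{1,\varphi(n)\}$. This suffices, since $p\le1$ and $pL\le n^{-1/d}$.
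\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Put $y=(\ve^2p^{1-d})^{1/(d+1)}$ and $\ell=\log(1+y)$, and let $n_*=d\ell/(\ve^2p)$ be the right-hand side of~\eqref{N}. Since $y\ge\ve$, we have $n_*\ge1$. A calculation gives
$$
\frac1{p\,n_*^{1/d}}=y\Big(\frac y{d\ell}\Big)^{1/d}.
$$
This number lies between $y/2$ and $y(1+y)$, because $1\le y/\ell\le1+y$ and $d^{1/d}\le2$. Consequently $\ell/2\le L(n_*)\le2\ell$. Note also that $L(n)$ is decreasing in $n$.

Let $n=\lceil an_*\rceil$, where $a\ge2$. Then $dL(n)/n\le2\ve^2p/a$, so Theorem~\ref{th1} applies. For $[0,1]$-valued functions we have $\p(f^2)\le\p(f)$, and the error is $\lesssim a^{-1/2}\ve\max\{p,\p(f)\}$. Taking for $a$ a large absolute constant proves the upper bound. It includes classes of sets, whose indicator functions form a VC subgraph class of the same index.

If $n\le n_*/a$, then $dpL(n)/n\ge a\ve^2p^2/2$. On the class from Theorem~\ref{th2}, every rule with at most $n$ nodes then has error $\gtrsim p\min\{1,\ve\sqrt a\}$. This exceeds $\ve p$ if $a$ is large and $\ve_0$ is small. All members of that class have measure at most $p$, so no such rule is a relative $(p,\ve)$-approximation.

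Finally, for $p=1$ we have $y\le1$, and so $\ell\asymp\ve^{2/(d+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
The upper bound follows from~\eqref{full} and~\eqref{pack}. For the lower bound, let $n\ge d$ and take the class from Theorem~\ref{th2} with $p=1$. On it, every rule with at most $n$ nodes has error $\gtrsim\varphi(n)=\sqrt d\,n^{-1/2-1/(2d)}$. Start from an average over $2^Jn$ points whose error tends to zero as $J\to\infty$. Repeated points are treated as distinct, which does not raise the index. Perform the following step $J$ times: colour the points optimally, keep the smaller colour class, and double the weights. At most $n$ nodes remain. Since $\disc(m,d)$ is non-decreasing in $m$, we obtain
$$
\varphi(n)\lesssim\sum_{i\ge1}\frac{\disc(2^in,d)}{2^in}.
$$
By the upper bound, the $i$-th term is $\lesssim2^{-i/2}\varphi(n)$. So there is an absolute constant $i_0$ such that the first $i_0$ terms already have sum $\gtrsim\varphi(n)$. It follows that $\disc(2^{i_0}n,d)\gtrsim n\varphi(n)$. For $m\ge2^{i_0}d$ we take $n=\lfloor2^{-i_0}m\rfloor$. For $d\le m<2^{i_0}d$, the class of all subsets of $d$ points has discrepancy at least $d/2\gtrsim\sqrt{dm}$.
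\end{proof}

\end{document}
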